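\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pred}{\texttt{pred}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gBA}{\gamma_{\mathrm{BA}}}
\newcommand{\gAA}{\gamma_{\mathrm{AA}}}

\title{Dynamic Confidence and the Price of Beating $1-1/e$\\ for Online Bounded Allocation and Ad-Auctions with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without predictions, the best competitive ratio for Online Bounded Allocation and for Online Ad-Auctions is $1-1/e$. We determine how much of this guarantee must be given up to benefit from an oracle that recommends a buyer for each item. Let $\gamma(\eps)$ be the best gain such that a $(1-1/e-\eps)$-robust algorithm can be $(1-1/e+\gamma(\eps))$-consistent, and let $L=\ln(1/\eps)$. As $\eps\to0$, we prove that $\gamma(\eps)=\exp(-\Theta(\sqrt{L\ln L}))$ for Online Bounded Allocation and $\gamma(\eps)=\exp(-\Theta(L/\ln L))$ for Online Ad-Auctions. Both gains exceed every fixed power of $\eps$. The best previous gains were of order $\eps$ for Ad-Auctions and $\eps^{2/3}$ for unweighted matching. The impossibility results also show that no gain is possible at robustness exactly $1-1/e$. One deterministic algorithm attains both bounds. Its confidence in the oracle changes over time, and is financed by the slack that it finds, in hindsight, in its own primal-dual analysis.
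\end{abstract}

\section{Introduction}

In online matching, items arrive one at a time and must be assigned at once to buyers of limited capacity. The constant $1-1/e$ governs this area. It is the optimal competitive ratio for bipartite matching \cite{KVV}, for matching with large capacities \cite{KP}, and for Ad-Auctions with small bids \cite{MSVV,BJN}.

Algorithms with predictions \cite{MNS,LV} try to do better when a learned oracle gives good recommendations, while remaining safe when it does not. Kevi and Nguyen \cite{KN} designed such algorithms for Online Bounded Allocation and Online Ad-Auctions, with a confidence parameter that is fixed in advance. They asked for lower bounds, and they proposed to study confidence parameters that evolve with the quality of past predictions.

We address both questions in the regime that matters to a cautious seller, who wants to keep almost all of the worst-case guarantee. We show that dynamic confidence makes the first gains from predictions superpolynomially cheaper than previously known. We also show that these gains are never free.

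\subsection{Model and Problems}

We use the model of \cite{KN}. Solutions are fractional, and the input is adversarial.

\subparagraph{Online Bounded Allocation.} Buyer $i$ has a known budget $B_i$. Item $j$ arrives with a price $b_j$, a set $S_j$ of interested buyers, and a predicted buyer $\pred(j)$, where $\pred(j)=0$ recommends not to sell. The algorithm irrevocably divides at most one unit of the item among $S_j$, within the budgets, and aims to maximize the revenue. We assume no bound on $|S_j|$. Unit budgets and unit prices give unweighted fractional matching.

\subparagraph{Online Ad-Auctions.} Here item $j$ arrives with a bid $b_{ij}\ge0$ from each buyer, and with $\pred(j)$. Selling a fraction $x_{ij}$ to buyer $i$ earns $b_{ij}x_{ij}$ and uses as much budget. Bounded Allocation is the case where $b_{ij}=b_j$ for $i\in S_j$ and $b_{ij}=0$ otherwise.

An item can be cut into consecutive pieces with proportional bids, each with its own predicted buyer. Hence it makes no difference whether we assume small bids or allow fractional predictions.

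\subparagraph{Learning augmented algorithms.} Let $\mathcal O$ be the optimal fractional revenue. Let $P$ be the revenue of the predicted allocation, with $P=0$ if that allocation is infeasible. An algorithm is \emph{$r$-robust} if it always earns at least $r\,\mathcal O$, and \emph{$c$-consistent} if it always earns at least $cP$. Write $\Gamma=1-1/e$. For each problem, define the \emph{gain}
\[
\gamma(\eps)=\sup\{\gamma:\ \text{some algorithm is $(\Gamma-\eps)$-robust and $(\Gamma+\gamma)$-consistent}\}.
\]
We denote it by $\gBA$ for Bounded Allocation and by $\gAA$ for Ad-Auctions. Randomization does not change these functions, because a randomized algorithm can be replaced by the deterministic one that sells the expected fractions.

\subsection{Our Approach and Contributions}

Let $L=\ln(1/\eps)$. Theorems~\ref{thm:BA} and~\ref{thm:AA} state that, as $\eps\to0$,
\[
\gBA(\eps)=\exp\bigl(-\Theta(\sqrt{L\ln L})\bigr),
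\qquad
\gAA(\eps)=\exp\bigl(-\Theta(L/\ln L)\bigr).
\]
Equivalently, a gain of $\gamma$ costs $\gamma^{\Theta(\ln(1/\gamma)/\ln\ln(1/\gamma))}$ in robustness for Bounded Allocation, and $\gamma^{\Theta(\ln\ln(1/\gamma))}$ for Ad-Auctions. This has three consequences.
\begin{itemize}
\item The cost of a gain $\gamma$ is smaller than every power of $\gamma$. The best known tradeoff curves \cite{CJS,LMP} are therefore not optimal near $\Gamma$, even up to a polynomial.
\item No $\Gamma$-robust algorithm has consistency above $\Gamma$. This holds already for unweighted matching with integral predictions.
\item The two problems have different tradeoffs: $\gBA(\eps)=\gAA(\eps)^{o(1)}$.
\end{itemize}

The classical primal-dual analysis fixes the dual variable of an item when the item arrives. If the relevant buyers spend more of their budgets later, this value turns out to be larger than necessary. Our algorithm measures the total excess with a linear program and treats it as \emph{credit}. It starts with a tiny confidence, and uses the credit to pay for a higher one. We show that, unless the target gain $\gamma$ is reached anyway, deviations from the classical rule eventually return $\gamma^{-\Omega(1)}$ times their cost. The confidence therefore compounds.

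An adversary can delay these returns by setting buyers aside, but it must bring those buyers back for the prediction to fill them. The input thus falls into rounds of shrinking size, and the confidence is multiplied once per round. With equal prices, it takes $\Theta(\ln(1/\gamma)/\ln\ln(1/\gamma))$ rounds for the rest of the input to become negligible. With general bids, $\Theta(\ln\ln(1/\gamma))$ rounds suffice. These are the two exponents above.

Section~\ref{sec:alg} gives the algorithm and the common part of its analysis. Sections~\ref{sec:BA} and~\ref{sec:AA} complete the analysis and construct a matching adversary for each problem.

\subsection{Related work}

Mahdian, Nazerzadeh and Saberi \cite{MNS} introduced Ad-Auctions with an unreliable oracle, and Spaeh and Ene \cite{SE} treated Display Ads and generalized assignment. Kevi and Nguyen \cite{KN} built on the primal-dual framework of \cite{BMS}. Their guarantees give consistency above $\Gamma$ only at a constant loss of robustness. Jin and Ma \cite{JM} found the exact tradeoff for two stages of arrivals.

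For unweighted matching with integral predictions, Choo, Jin and Shin \cite{CJS} obtain robustness $1-(1-\lambda+\lambda^2/2)e^{\lambda-1}$ and consistency $1-(1-\lambda)e^{\lambda-1}$ for $\lambda\in[0,1]$. This is a gain of $\Theta(\eps^{2/3})$. They also give an algorithm for Ad-Auctions, and an impossibility result from a factor-revealing linear program. Lindermayr, Megow and Paul \cite{LMP} improve the Ad-Auctions tradeoff to consistency $1+r+\ln(1-r)$ at robustness $r$, a gain of $(e-1+o(1))\eps$. To our knowledge, it was open whether the gain at $\eps=0$ is positive.

Several of our tools are known. The scores are those of \cite{MSVV,BJN}, and the concave potential is a standard way to analyze them (see also \cite{DJ}). Dual variables that depend on the final levels appear in \cite{BJN,KN}. Spending accumulated slack on riskier actions is the principle of conservative bandits \cite{WSLS}, and \cite{LMP} keeps a reserve of this kind for each buyer. Our credit is global, and comes from re-evaluating past items. Our adversaries are built from the triangular instance of \cite{KVV,KP}.

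\section{An Algorithm with Dynamic Confidence}\label{sec:alg}

We describe the algorithm for Ad-Auctions, which covers both problems.

\subparagraph{Formulation.} An allocation $o\ge0$ is \emph{feasible} if $\sum_i o_{ij}\le1$ for all $j$ and $\sum_j b_{ij}o_{ij}\le B_i$ for all $i$. The \emph{level} $u_i$ of a buyer is the fraction of its budget that the algorithm has spent. Define
\[
F(u)=e^{u-1}-e^{-1},\qquad G(u)=1-e^{u-1}=\Gamma-F(u),\qquad U(u)=u-F(u)=\int_0^uG,
\]
and the potential $\Phi=\sum_iB_iU(u_i)$. For $0\le u\le v$ we have
\begin{equation}\label{eq:slope}
(v-u)/e\ \le\ G(u)-G(v)\ \le\ e^{v-1}(v-u).
\end{equation}
In particular $F(u)\ge u/e$. On $[0,1]$, the function $G$ is $1$-Lipschitz and $(1-u)/e\le G(u)\le 1-u$. Expanding the definitions gives, for any numbers $\alpha_i$,
\begin{equation}\label{eq:id}
\sum_iB_iu_i-\Gamma\sum_iB_i\alpha_i=\Phi-\sum_iB_i\alpha_iG(u_i)+\sum_iB_i(1-\alpha_i)F(u_i).
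\end{equation}

\subparagraph{Algorithm.} The parameters are $\eps\in(0,1/10]$ and $\nu\in(0,\nu_0]$, where $\nu_0$ is a sufficiently small absolute constant. Set
\[
p=\nu^4,\qquad \rho=\eps p^3 .
\]
The algorithm cuts each item into $\lceil\max\{1,\max_i b_{ij}/B_i\}/\rho\rceil$ equal pieces, which inherit its prediction. Whenever we discuss this algorithm, $j=1,\dots,T$ indexes pieces and $b_{ij}$ is the bid for a piece. Thus $b_{ij}\le\rho B_i$. Also $b_{ij}\le\rho\,\mathcal O$, because the original item alone can earn $b_{ij}/\rho$ from buyer $i$.

The algorithm computes fractions $x_{ij}$ and actually sells $x_{ij}/(1+\rho)$. Levels and revenues in the analysis refer to $x$. The level and the predicted load of buyer $i$ after piece $t$ are
\[
u_i(t)=\frac1{B_i}\sum_{j\le t}b_{ij}x_{ij},\qquad a_i(t)=\frac1{B_i}\sum_{j\le t:\ \pred(j)=i}b_{ij}.
\]
The \emph{score} of buyer $i$ for piece $j$ is $s_{ij}=b_{ij}G(u_i(j-1))$, with $s_{0j}=0$. The \emph{weight} of the piece is $\beta_j=\max_{i\ge0}s_{ij}\ge 0$, and $Z_t=\sum_{j\le t}\beta_j$. The \emph{credit} at time $t$ is
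\[
V_t=\min_{o\text{ feasible}}\ \sum_{j\le t}\Bigl(\beta_j-\sum_io_{ij}\,b_{ij}\,G(u_i(t))\Bigr).
\]
This linear program evaluates all past pieces at the \emph{current} levels. Let $H_t=\sum_{j\le t}Z_j(V_j-V_{j-1})$. Finally, buyer $i$ is \emph{favored} at piece $j$ if $u_i(j-1)\le p^2$ or $a_i(j-1)\ge1/2$.

\medskip
\noindent\rule{\textwidth}{0.5pt}

\noindent\textbf{Algorithm 1} Allocation with Dynamic Confidence.

\noindent If $\beta_j=0$, leave piece $j$ unsold. Otherwise, set the confidence
\[
\kappa_j=\min\Bigl\{p^2,\ \eps+\frac{H_{j-1}}{31\,p\,Z_j^2}\Bigr\}
\]
and perform the following stages, without recomputing the scores between them.
\begin{description}
\item[Stage 1:] If some favored buyer has score at least $(1-\kappa_j)\beta_j$, give a fraction $p$ to one such buyer.
\item[Stage 2:] If the predicted buyer has score at least $(1-p)\beta_j$, give it a fraction $30\kappa_j$.
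\item[Stage 3:] Give the rest of the piece to a buyer of score $\beta_j$.
\end{description}
\noindent\rule{\textwidth}{0.5pt}

\subparagraph{Analysis.} Write $A=\sum_{i,j}b_{ij}x_{ij}$ and $Z=Z_T$. The algorithm earns $A/(1+\rho)$. Throughout the paper, constants in $O(\cdot)$ are absolute.

A buyer who receives part of piece $j$ has score at least $(1-p)\beta_j>0$. Its level before the piece is therefore below $1$, so all levels stay below $1+\rho$ and the output is feasible. Its bid is at least $(1-p)\beta_j/\Gamma\ge\beta_j$, so $Z\le A$.

\begin{lemma}\label{lem:credit}
Let $s<t$, and let $o$ attain the minimum in $V_t$. Then
\[
V_t-V_s\ \ge\sum_{s<j\le t}\Bigl(\beta_j-\sum_io_{ij}b_{ij}G(u_i(t))\Bigr),
\]
and every term of the sum is nonnegative. In particular, $V$ and $H$ are nondecreasing.
\end{lemma}
\begin{proof}
Since $G(u_i(t))\le G(u_i(s))$, the terms of $V_t$ with $j\le s$ add up to at least $V_s$. The other terms are nonnegative because $b_{ij}G(u_i(t))\le s_{ij}\le\beta_j$.
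\end{proof}

\begin{lemma}\label{lem:robust}
Algorithm 1 is $(\Gamma-\eps)$-robust, whether or not the prediction is feasible.
\end{lemma}
\begin{proof}
By \eqref{eq:slope}, piece $j$ increases $\Phi$ by at least $\sum_ix_{ij}(s_{ij}-2\rho b_{ij})$. Compared with the best score, Stage~1 loses at most $p\kappa_j\beta_j$ and Stage~2 at most $30p\kappa_j\beta_j$. Hence, summing over the pieces of positive weight,
\begin{equation}\label{eq:cost}
Z-\Phi\ \le\ 31p\sum_j\kappa_j\beta_j+2\rho A.
\end{equation}
If $Z_t>0$, then $\sum_{j>t}\beta_j/Z_j^2\le\sum_{j>t}(1/Z_{j-1}-1/Z_j)\le1/Z_t$. Therefore
\[
\sum_j\frac{\beta_jH_{j-1}}{Z_j^2}=\sum_tZ_t(V_t-V_{t-1})\sum_{j>t}\frac{\beta_j}{Z_j^2}\le V_T,
\]
and \eqref{eq:cost} gives $Z-\Phi\le V_T+(31p\eps+2\rho)A$. Apply \eqref{eq:id} with $\alpha_i$ equal to the fraction of $B_i$ spent by an optimal allocation. This yields
\[
A-\Gamma\,\mathcal O\ \ge\ V_T-(Z-\Phi)\ \ge\ -(31p\eps+2\rho)A .
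\]
Thus $A/(1+\rho)\ge\Gamma(1-31p\eps-3\rho)\,\mathcal O\ge(\Gamma-\eps)\,\mathcal O$.
\end{proof}

We turn to consistency. Call a run \emph{bad} if the prediction is feasible and $A<(\Gamma+2p^3)P$. If there is no bad run, the algorithm is $(\Gamma+p^3)$-consistent, since $\rho\le p^3$. In a bad run, Lemma~\ref{lem:robust} and $P\le\mathcal O$ give
\begin{equation}\label{eq:bad}
Z\le A\le P,\qquad A\ge0.53P,\qquad \beta_j\le\rho\,\mathcal O\le2\rho P .
\end{equation}
Say that buyer $i$ is \emph{filled} if $a_i(T)\ge9/10$.

\begin{lemma}\label{lem:structure}
The following hold in a bad run.
\begin{enumerate}
\item[(a)] $V_T=O(p^3P)$ and $\sum_j(\beta_j-s_{\pred(j),j})=O(p^3P)$.
\item[(b)] The filled buyers have total budget at least $P/2$.
\item[(c)] The buyers who are not filled and have $u_i(T)>p^2$ have total budget $O(pP)$.
\item[(d)] The revenue from buyers who are favored at the time of the sale is $O(p^2P)$.
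\end{enumerate}
\end{lemma}
\begin{proof}
Apply \eqref{eq:id} with $\alpha_i=a_i(T)$ and add $Z-\Phi$ to both sides. We obtain
\begin{align*}
A-\Gamma P+Z-\Phi={}&\sum_j(\beta_j-s_{\pred(j),j})+\sum_i\sum_{j:\,\pred(j)=i}b_{ij}\bigl(G(u_i(j-1))-G(u_i(T))\bigr)\\
&+\sum_iB_i(1-a_i(T))F(u_i(T)).
\end{align*}
The left side is $O(p^3P)$ by \eqref{eq:cost}, \eqref{eq:bad} and $\kappa_j\le p^2$. All terms on the right are nonnegative. The first two sums add up to at least $V_T$, because the prediction is feasible. This proves (a).

Next, apply the lower bound of \eqref{eq:slope} to the last two sums and exchange the order of summation. This gives
\[
\sum_{i,j}b_{ij}x_{ij}\,a_i(j)+\sum_{i,j}b_{ij}x_{ij}\,(1-a_i(T))=O(p^3P).
\]
So the revenue from buyers who are not filled is $O(p^3P)$. This proves (c), and also (b), since $A\ge0.53P$ and levels are at most $1+\rho$.

The revenue from sales with $a_i(j-1)\ge1/2$ is $O(p^3P)$ as well. The remaining sales in (d) go to filled buyers of level at most $p^2$. Filled buyers have total budget at most $2P$, so these sales earn at most $2(p^2+\rho)P$.
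\end{proof}

Say that buyer $i$ is \emph{pending} at time $t$ if $a_i(T)-a_i(t)\ge1/10$. The next lemma shows that, up to a small error, only pending buyers can hold the credit down. For a set $J$ of pieces that arrive by time $t$, let $Q(J,t)$ be the set of buyers $i$ who are pending at $t$ and satisfy $b_{ij}G(u_i(t))>(1-p^2)\beta_j$ for some $j\in J$. Define the \emph{surplus}
\[
\sigma(J,t)=\sum_{j\in J}\beta_j-2\sum_{i\in Q(J,t)}B_iG(u_i(t)).
\]

\begin{lemma}\label{lem:growth}
Consider a bad run, times $s<t$, a set $J\subseteq(s,t]$, and $0<\kappa\le p^2$. Suppose that $\kappa_j\ge\kappa$ for all pieces of positive weight in $(s,t]$. Then $V_t-V_s\ge\kappa\,(\sigma(J,t)-O(pP))$.
\end{lemma}
\begin{proof}
Let $o$ attain the minimum in $V_t$, and write $G_i=G(u_i(t))$. Call a pair $(i,j)$ with $j\in J$ \emph{tight} if $b_{ij}G_i>(1-\kappa)\beta_j$. A tight pair has $G_i>0$ and $\beta_j>0$. By Lemma~\ref{lem:credit},
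\[
V_t-V_s\ \ge\ \kappa\Bigl(\sum_{j\in J}\beta_j-\sum_{(i,j)\text{ tight}}o_{ij}\beta_j\Bigr).
\]
The tight pairs of one buyer $i$ contribute at most $2G_i\sum_jo_{ij}b_{ij}\le2B_iG_i$ to the last sum. Every tight pair falls into one of four cases.

\emph{Case 1: $i$ is pending at $t$.} Then $i\in Q(J,t)$, so these pairs are accounted for in $\sigma(J,t)$.

\emph{Case 2: $i$ is favored at $j$.} We have $s_{ij}\ge b_{ij}G_i>(1-\kappa_j)\beta_j$. Hence Stage~1 applies to piece $j$ and earns at least $p\beta_j$ from a favored buyer. By Lemma~\ref{lem:structure}(d), such pieces have total weight $O(pP)$.

\emph{Case 3: $i$ is not favored at $j$ and is not filled.} Then $u_i(T)>p^2$. By Lemma~\ref{lem:structure}(c), these pairs contribute $O(pP)$.

\emph{Case 4: $i$ is filled, is not favored at $j$, and is not pending at $t$.} Then $a_i(j-1)<1/2$ and $a_i(t)>8/10$. So the pieces in $[j,t]$ predicted for $i$ carry bids of $i$ that total at least $3B_i/10$.

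Suppose that Stage~2 applies to some of them whose bids total at least $B_i/10$. Then $u_i(t)-u_i(j-1)\ge3\kappa$. By \eqref{eq:slope}, we get $G_i\le G(u_i(j-1))-\kappa\le(1-\kappa)G(u_i(j-1))$, which contradicts tightness.

Hence Stage~2 fails on pieces whose bids total at least $B_i/5$. Each such piece $j'$ has $\beta_{j'}-s_{ij'}\ge p\beta_{j'}\ge p\,b_{ij'}G_i$. Buyer $i$ therefore contributes at least $pB_iG_i/5$ to the sum in Lemma~\ref{lem:structure}(a). It follows that $\sum_iB_iG_i=O(p^2P)$ over the buyers of this case.
\end{proof}

Each interval with a noticeable surplus multiplies the confidence, so a bad run cannot contain many of them.

\begin{lemma}\label{lem:chain}
Let $m\ge1$ and $\eps\ge\nu^m$. No bad run has times $t_0<\dots<t_m$ and sets $J_g\subseteq(t_{g-1},t_g]$ such that $Z_{t_0}\ge\nu P$ and $\sigma(J_g,t_g)\ge2\nu P$ for $g=1,\dots,m$.
\end{lemma}
\begin{proof}
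Suppose otherwise, and let $\kappa^{(g)}=\min\{p^2,\eps\nu^{1-g}\}$. We show by induction that $\kappa_j\ge\kappa^{(g)}$ for all pieces $j>t_{g-1}$ of positive weight. This is clear for $g=1$.

If it holds for $g$, then Lemma~\ref{lem:growth} and $p=\nu^4$ give $V_{t_g}-V_{t_{g-1}}\ge\kappa^{(g)}\nu P$. Since $Z_{t_0}\ge\nu P$, we get $H_{t_g}\ge\kappa^{(g)}\nu^2P^2$. For $j>t_g$ we have $Z_j\le P$, and so
\[
\frac{H_{j-1}}{31pZ_j^2}\ge\frac{\kappa^{(g)}}{31\nu^2}\ge\frac{\kappa^{(g)}}{\nu}.
\]
This completes the induction. Now $\kappa^{(m)}=p^2$, so the last interval gives $V_T\ge p^2\nu P=p^3P/\nu^3$. For small $\nu_0$, this contradicts Lemma~\ref{lem:structure}(a).
\end{proof}

To find intervals with a surplus, we use the fact that a pending buyer must still receive, or be predicted for, a substantial amount near its current level.

\begin{lemma}\label{lem:pending}
If buyer $i$ is pending at time $t$ and $0<\delta\le1/10$, then
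\[
\sum_{j>t:\ u_i(j-1)\le u_i(t)+\delta}b_{ij}\bigl(x_{ij}+\mathbf 1[\pred(j)=i]\bigr)\ \ge\ \delta B_i .
\]
\end{lemma}
\begin{proof}
If the level of $i$ ever exceeds $u_i(t)+\delta$, the terms $b_{ij}x_{ij}$ up to that moment suffice. Otherwise the sum runs over all $j>t$, and the predicted pieces contribute at least $B_i/10$.
\end{proof}

\section{Tight Bounds for Online Bounded Allocation}\label{sec:BA}

\subparagraph{Analysis of the algorithm.} With equal prices, a buyer has a nearly maximal score only if its level is nearly the lowest. We use this to follow the pieces that arrive at low levels.

\begin{lemma}\label{lem:BAalg}
Let $m$ be a sufficiently large integer, $\nu=(1000m)^{-(m+1)}$, and $\nu^m\le\eps\le1/10$. Then Algorithm~1 is $(\Gamma+\nu^{12})$-consistent for Online Bounded Allocation.
\end{lemma}
\begin{proof}
Consider a bad run. Let $\lambda_j$ be the lowest level of an interested buyer before piece $j$, or $\infty$ if there is none. Put $\delta=1/(10m)$ and $q=\delta/100$, so that $\nu=q^{m+1}$. For $1\le g\le m+1$, let
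\[
R_g(t)=\sum_{j>t:\ \lambda_j\le2g\delta}\beta_j .
\]
Since $2g\delta\le2/5$, the pieces in this sum have $\beta_j=b_jG(\lambda_j)\ge b_j/3$.

Fix $0\le g\le m$, and sum Lemma~\ref{lem:pending} over the buyers who are pending at $t$ and have level at most $(2g+1)\delta$. Every piece that contributes has $\lambda_j\le(2g+2)\delta$, and contributes at most $2b_j$ in total. Hence
\begin{equation}\label{eq:BApending}
\sum_{i\text{ pending at }t:\ u_i(t)\le(2g+1)\delta}B_i\ \le\ \frac6\delta\,R_{g+1}(t).
\end{equation}
Filled buyers are pending at time $0$. So \eqref{eq:BApending} and Lemma~\ref{lem:structure}(b) give $R_1(0)\ge\delta P/12\ge2qP$.

For $0\le g\le m$, let $t_g$ be the first time at which $R_{g+1}(t)\le q^{g+1}P$. Then $Z_{t_0}\ge qP\ge\nu P$. Each piece has weight at most $2\rho P$, so $R_{g+1}(t_g)\ge\frac34q^{g+1}P$. As $R_{g+1}\ge R_g$, it follows that $t_0<\dots<t_m$.

Let $J_g$ consist of the pieces in $(t_{g-1},t_g]$ with $\lambda_j\le2g\delta$. Its weight is $R_g(t_{g-1})-R_g(t_g)\ge q^gP/2$. A buyer $i\in Q(J_g,t_g)$ has $G(u_i(t_g))>G(\lambda_j)-p^2$ for some $j\in J_g$, and hence $u_i(t_g)\le\lambda_j+ep^2\le(2g+1)\delta$. By \eqref{eq:BApending},
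\[
\sigma(J_g,t_g)\ \ge\ \frac{q^gP}2-\frac{12}\delta q^{g+1}P\ \ge\ \frac{q^gP}4\ \ge\ 2\nu P .
\]
This contradicts Lemma~\ref{lem:chain}. So there is no bad run, and the gain is at least $p^3=\nu^{12}$.
\end{proof}

\subparagraph{A necessary condition for robustness.} The following tools serve both impossibility proofs. Fix any deterministic $(\Gamma-\eps)$-robust algorithm. As it is deterministic, we may build the input adaptively. All budgets are $1$, levels lie in $[0,1]$, and $j$ now indexes items. As before, $\beta_j=\max_ib_{ij}G(u_i)$, with the levels taken just before item $j$.

We view each sale as a continuous process. A portion $dx$ of item $j$, sold to buyer $i$ at level $u$, increases $\Phi$ by $b_{ij}G(u)\,dx$. Its \emph{loss rate} is $\beta_j-b_{ij}G(u)\ge0$. An unsold portion has loss rate $\beta_j$. The total loss so far is
\[
\Lambda=\sum_j\beta_j-\Phi\ \ge 0.
\]
The portions with loss rate at least $\kappa$ have total size at most $\Lambda/\kappa$.

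A \emph{sweep} is a sequence of consecutive items, with sets $S_1\supseteq S_2\supseteq\cdots$, that has two properties. First, the buyers of $S_j$ bid $1$ on item $j$, and one of them attains $\beta_j$. Second, some buyer $w_j$ of lowest level in $S_j$ just after item $j$ bids on no later item of the sweep. We call $w_j$ the \emph{witness} of $j$. At the end of the sweep, $\beta_{j+1}\le G(u_{w_j})\le\beta_j$. Summing over the sweep gives
\begin{equation}\label{eq:sweep}
\sum_jG(u_{w_j})\ \ge\ \sum_j\beta_j-1 .
\end{equation}

\begin{lemma}\label{lem:test}
Let there be $N$ buyers. Suppose that, at some moment, a feasible allocation of the items released so far exhausts the budgets of all buyers in a set $W$. Then, at that moment, $\Phi\ge\sum_{i\in W}G(u_i)-\eps N-1$.
\end{lemma}
\begin{proof}
The input could continue with a sweep on the buyers outside $W$, with no other bids, which removes only the witness after each item and ends when no buyer is left. The optimum would then be $N$. By \eqref{eq:id} with $\alpha_i=1$, the revenue would be $\Gamma N+\Phi'-\sum_iG(u_i')$, where primes denote final values. The sweep increases $\Phi$ by at most its weight. So by \eqref{eq:sweep} the revenue is at most $\Gamma N+\Phi-\sum_{i\in W}G(u_i)+1$. Robustness requires it to be at least $(\Gamma-\eps)N$.
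\end{proof}

\subparagraph{Adversary.} Let $m$ be a sufficiently large integer, and set
\[
\xi=(2e/m)^m,\qquad \tau_g=\xi^{2(m+1-g)}\quad(0\le g\le m).
\]
Assume that $\eps\le\tau_0$. There are $n\ge(m+1)/\tau_0$ buyers, and all prices are $1$. A buyer is \emph{plain}, \emph{marked}, \emph{parked} or \emph{retired}. Initially all buyers are plain.

The input has $m$ rounds. Round $g$ repeats the following steps as long as there are at least two plain buyers and the lowest of them has level below $1-\xi$.
\begin{enumerate}
\item Mark a lowest plain buyer. Release an item that is predicted for this buyer, and in which all plain and marked buyers are interested.
\item After the algorithm has decided, let $v$ be a lowest marked buyer and $w$ a lowest plain buyer.
\begin{itemize}
\item If $u_v\le u_w+9\tau_g$, retire $v$ and park $w$.
\item Otherwise, retire $w$ and call the item \emph{exceptional}.
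\end{itemize}
The buyer retired in this step is the \emph{partner} of the item.
\end{enumerate}
When the round ends, all marked buyers are retired and all parked buyers become plain. After round $m$, each buyer who was never marked gets a private item, which is predicted for it. Every buyer is predicted exactly once, so $P=n$.

Each round is a sweep of at most $n$ items, in which the witness is the lower of $v$ and $w$. The partner of an item is at most $9\tau_g$ above its witness. Unlike a parked witness, it keeps its level in all later rounds.

Let $\lambda_j$ and $\lambda'_j$ be the lowest level in $S_j$ just before and just after item $j$. Within a round, $\lambda_j\le\lambda_j'\le\lambda_{j+1}$ and $\lambda_j<1-\xi$. A portion of an item $j$ of round $g$ is \emph{well placed} if it is sold at a level below $\lambda_j+3\tau_g$. All other portions, including unsold ones, are \emph{misplaced}.

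\begin{lemma}\label{lem:BAloss}
In each round, the misplaced portions have total size at most $12\xi^2n$.
\end{lemma}
\begin{proof}
At the end of round $g$, let $W$ consist of the witnesses of round $g$ and the partners from earlier rounds. These buyers are distinct, and each can be exhausted by its own item. Lemma~\ref{lem:test} and \eqref{eq:sweep} give
\[
\Lambda\ \le\ 9n\sum_{1\le h<g}\tau_h+g+\eps n+1\ \le\ 12\tau_{g-1}n\ =\ 12\xi^2\tau_gn .
\]
Every misplaced portion has loss rate at least $\tau_g$. For sold portions this follows from \eqref{eq:slope}, and for unsold ones from $\beta_j\ge\xi/e\ge\tau_g$.
\end{proof}

An exceptional item requires all marked buyers to be ahead of the lowest plain buyer. The algorithm cannot afford to maintain such a lead.

\begin{lemma}\label{lem:exceptional}
Each round has $O(\xi n)$ exceptional items.
\end{lemma}
\begin{proof}
Fix round $g$ and write $\tau=\tau_g$. When the $k$-th exceptional item of the round is sold, exactly $k$ buyers are marked. Call this item \emph{late} if $k\ge\xi n$. It suffices to count the late items.

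Divide the levels into windows $I_r=[3\tau r,3\tau(r+1))$. Call $I_r$ \emph{critical} if it contains $\lambda_j'$ for some late item $j$. For this item, $\lambda_j'$ is the level of the plain buyer $w$, who has been plain since the round began. Each currently marked buyer was a lowest plain buyer when it was marked, so its level at that time was at most $\lambda_j'$. Its level now exceeds $\lambda_j'+9\tau$. It has therefore crossed the whole window $I_{r+2}$ during this round, through items $j'$ with $\lambda_{j'}\le\lambda_j'$. All these portions are misplaced.

Thus each critical window accounts for misplaced portions of size at least $3\tau\xi n$, and distinct windows account for disjoint portions. By Lemma~\ref{lem:BAloss}, there are at most $4\xi/\tau$ critical windows.

The items with $\lambda_j'\in I_r$ are consecutive, and all but the first also have $\lambda_j\in I_r$. The well placed portions of the latter are sold at levels in $I_r\cup I_{r+1}$, so they have total size at most $6\tau n$. The number of late items is therefore at most $(4\xi/\tau)(6\tau n+1)+12\xi^2n$. This is $O(\xi n)$, since $\tau n\ge1$.
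\end{proof}

\begin{lemma}\label{lem:BAdecay}
After round $m$, only $O(\xi n)$ plain buyers have level below $1-\xi$.
\end{lemma}
\begin{proof}
Let $Y_g$ be the sum of $e^{-mu_i}$ over the plain buyers of level below $1-\xi$ after round $g$, with $Y_0=n$. All but at most one of these buyers were parked in round $g$. A buyer parked at item $j$ has level at least $\lambda_j$. Hence $Y_g\le1+\sum_je^{-m\lambda_j}$, where $j$ runs over round $g$.

We distribute the term $e^{-m\lambda_j}$ uniformly over the portions of item $j$. A well placed portion sold at level $u$ has $e^{-m\lambda_j}\le e^{3m\tau_g}e^{-mu}\le2e^{-mu}$. So the well placed portions of a buyer who starts the round at a level $u_i<1-\xi$ contribute at most $\int_{u_i}^\infty2e^{-mu}du=(2/m)e^{-mu_i}$. Any other buyer receives well placed portions of size at most $3\tau_g$. With Lemma~\ref{lem:BAloss}, we get
\[
Y_g\le(2/m)Y_{g-1}+3\tau_gn+12\xi^2n+1\le(2/m)Y_{g-1}+16\xi^2n .
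\]
The number of buyers in question is at most $e^mY_m\le(2e/m)^mn+32e^m\xi^2n$. This is $O(\xi n)$, because $e^m\xi\le1$ for large $m$.
\end{proof}

\begin{theorem}\label{thm:BA}
For Online Bounded Allocation, $\gBA(\eps)=\exp(-\Theta(\sqrt{L\ln L}))$ as $\eps\to0$, where $L=\ln(1/\eps)$. The impossibility holds even with unit budgets and unit prices. In particular, no $(1-1/e)$-robust algorithm has consistency above $1-1/e$.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:BAalg}, take the least $m$ with $m(m+1)\ln(1000m)\ge L$. Then $m=\Theta(\sqrt{L/\ln L})$. Together with Lemma~\ref{lem:robust}, this gives
\[
\ln(1/\gBA(\eps))\le12(m+1)\ln(1000m)=O(\sqrt{L\ln L}).
\]

For the converse, run the adversary and let $u_i$ be the levels after round $m$. By \eqref{eq:id} and \eqref{eq:sweep},
\[
\sum_iu_i-\Gamma n=\Phi-\sum_iG(u_i)\le\sum_j\beta_j-\sum_{i\text{ a partner}}G(u_i)\le m+9n\sum_{g=1}^m\tau_g=O(\xi^2n).
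\]
The private items add at most $1-u_i$ for each buyer who was never marked. By Lemma~\ref{lem:exceptional}, $O(m\xi n)$ of these buyers are retired. By Lemma~\ref{lem:BAdecay}, $O(\xi n)$ of them are plain with level below $1-\xi$. All the others have $1-u_i\le\xi$. So the algorithm earns at most $(\Gamma+O(m\xi))n$, while $P=n$.

The construction needs $\eps\le\tau_0$, that is, $2m(m+1)\ln(m/(2e))\le L$. The largest such $m$ is $\Theta(\sqrt{L/\ln L})$, and then $m\xi=\exp(-\Omega(\sqrt{L\ln L}))$. A $\Gamma$-robust algorithm is $(\Gamma-\eps)$-robust for every $\eps>0$, which gives the last statement.
\end{proof}

\section{Tight Bounds for Ad-Auctions}\label{sec:AA}

\subparagraph{Analysis of the algorithm.} With general bids, buyers at very different levels can have equal scores. This leaves fewer intervals in which the confidence is sure to grow. In the next lemma, $j$ again indexes the pieces of Algorithm~1.

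\begin{lemma}\label{lem:AAalg}
Let $m$ be a sufficiently large integer, $\nu=10^{-5\cdot3^m}$, and $\nu^m\le\eps\le1/10$. Then Algorithm~1 is $(\Gamma+\nu^{12})$-consistent for Online Ad-Auctions.
\end{lemma}
\begin{proof}
Consider a bad run, and let $R(t)=\sum_{j>t}\beta_j$. We claim that, for $0<y\le1/5$,
\begin{equation}\label{eq:AApending}
\sum_{i\text{ pending at }t}B_i\max\{G(u_i(t)),0\}\ \le\ 10yP+\frac{8R(t)}y .
\end{equation}
Write $G_i=G(u_i(t))$. Pending buyers have total budget at most $10P$, so those with $G_i\le y$ contribute at most $10yP$. For the others, apply Lemma~\ref{lem:pending} with $\delta=y/2$. The pieces counted there have $\beta_j\ge b_{ij}(G_i-\delta)\ge b_{ij}G_i/2$. Summing over these buyers gives $(y/4)\sum_iB_iG_i\le2R(t)$, which proves the claim.

Take $t=0$ and $y=1/50$. By Lemma~\ref{lem:structure}(b), the left side of \eqref{eq:AApending} is at least $\Gamma P/2$. Hence $R(0)\ge2\cdot10^{-4}P$.

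Let $\mu_1=10^{-5}$ and $\mu_{g+1}=\mu_g^3$, so that $\nu=\mu_{m+1}$. For $0\le g\le m$, let $t_g$ be the first time at which $R(t)\le\mu_{g+1}P$. Then $Z_{t_0}\ge\nu P$. By \eqref{eq:bad} we have $R(t_g)\ge\frac34\mu_{g+1}P$. So the times $t_g$ increase, and $J_g=(t_{g-1},t_g]$ has weight at least $\mu_gP/2$. Now \eqref{eq:AApending} with $y=\sqrt{\mu_{g+1}}$ gives
\[
\sigma(J_g,t_g)\ \ge\ \frac{\mu_gP}2-36\mu_g^{3/2}P\ \ge\ \frac{\mu_gP}4\ \ge\ 2\nu P .
\]
This contradicts Lemma~\ref{lem:chain}.
\end{proof}

\subparagraph{Adversary.} We use the tools of Section~\ref{sec:BA} against a deterministic $(\Gamma-\eps)$-robust algorithm. General bids help the adversary in two ways. A large pool of outside buyers takes over the role of the partners. Moreover, the prediction can fill buyers at low levels with items that the algorithm must sell to buyers at high levels. This makes the rounds shrink doubly exponentially.

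Let $y_0>0$ be a sufficiently small absolute constant, and let $y_r=y_{r-1}^{5/4}$. Fix a constant integer $m_0$ with $\Gamma^{m_0}\le y_0^{12/5}$. For a sufficiently large integer $k$, set
\[
m=m_0+2k,\qquad \xi=y_k^3,\qquad \tau_g=\xi^{m+1-g}\quad(0\le g\le m),\qquad D=\lceil m^2/\tau_0\rceil .
\]
Assume that $\eps\le\tau_0/(D+1)$. There are $n\ge3/\tau_0$ \emph{main} buyers and $Dn$ \emph{outside} buyers, all with unit budgets.

The input has $m$ rounds, grouped into blocks. Block $0$ has $m_0$ rounds, and each of the blocks $1,\dots,k$ has two. After a round of block $r$, a main buyer is \emph{lagging} if it is not retired and $G(u_i)>y_r$.

At the start of the first round of a block $r\ge1$, the buyers who are lagging after the previous round are retired. They form a set $X$, and for each $i\in X$ we record the current value $G_i^*=G(u_i)>y_{r-1}$. In all other rounds, $X=\emptyset$.

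Round $g$, in block $r$, starts with the set $S$ of all main buyers who are not retired. It repeats the following steps as long as $S\ne\emptyset$ and $\beta=\max_{i\in S}G(u_i)$ exceeds $y_r$.
\begin{enumerate}
\item Release an item. Buyers of $S$ bid $1$, each $i\in X$ bids $(\beta-\tau_g)/G_i^*$, and each outside buyer bids $(\beta-\tau_g)/\Gamma$. All other bids are $0$.
\item The prediction assigns the whole item. It exhausts the buyers of $X$ one after another, and then the outside buyers one after another. The item is cut into pieces when this involves several buyers.
\item After the algorithm has decided on the whole item, remove a lowest buyer from $S$.
\end{enumerate}
After round $m$, each main buyer who is not retired gets a private item with bid $1$, which is predicted for it.

All bids lie in $[0,1]$. Indeed $\tau_g<\beta\le\Gamma$, and $\beta\le y_{r-1}<G_i^*$ for $i\in X$. The rounds contain at most $mn\le Dn$ items, so the outside buyers have enough budget and the prediction is feasible. Outside buyers and buyers of $X$ have score at most $\beta-\tau_g$. Hence $\beta_j=\beta$, and each round is a sweep.

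In round $g$, call a portion \emph{misplaced} if its loss rate is at least $\tau_g$. This includes every portion that is not sold to $S$.

\begin{lemma}\label{lem:AAloss}
At the end of round $g$ we have $\Lambda\le5\xi\tau_gn$. Hence the misplaced portions of each round have total size at most $5\xi n$.
\end{lemma}
\begin{proof}
Let $z\le mn$ be the sum of the bids of one outside buyer over the items of the earlier rounds. These items can exhaust any $\lfloor z\rfloor$ outside buyers. Choose those of lowest level. The levels of all outside buyers add up to at most $mn$, so the chosen levels add up to at most $m^2n/D$. The sum of $G(u_i)$ over the chosen buyers is therefore at least
\[
\Gamma z-1-\frac{m^2n}D\ \ge\sum_{j\text{ before round }g}\beta_j-n\sum_{1\le h<g}\tau_h-1-\tau_0n .
\]
Let $W$ consist of these buyers and the witnesses of round $g$. Lemma~\ref{lem:test} and \eqref{eq:sweep} give
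\[
\Lambda\le n\sum_{1\le h<g}\tau_h+\tau_0n+\eps(D+1)n+3\le5\tau_{g-1}n=5\xi\tau_gn. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:AAdecay}
After block $r$, the sum of $G(u_i)$ over the lagging buyers is at most $2y_r^{12/5}n$.
\end{lemma}
\begin{proof}
We first note that
\[
\int_u^1G=\int_0^{G(u)}\frac{z}{1-z}\,dz\ \le\ G(u)^2\qquad(0\le u\le1).
\]
Indeed, the ratio of the integral to $G(u)^2$ increases with $G(u)$, and at $u=0$ it equals $1/(e\Gamma^2)<1$.

Consider round $g$ in block $r$, and let $C_g$ be the sum of $G(u_i)$ over the buyers who are lagging after it. All of them are witnesses of the round, so $C_g$ is at most the total weight of the round.

We bound this weight portion by portion. A portion of item $j$ that is not misplaced is sold to $S$, at a level $u$ with $G(u)>\beta_j-\tau_g>y_r-\tau_g$. By \eqref{eq:slope}, a buyer who starts the round with $G(u_i)\le y_r$ receives at most $e\tau_g$ of such portions. Take $S$ and the levels at the start of the round. Then Lemma~\ref{lem:AAloss} gives
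\begin{equation}\label{eq:rec}
C_g\ \le\sum_{i\in S:\ G(u_i)>y_r}\int_{u_i}^1G+(1+e)\tau_gn+5\xi n\ \le\sum_{i\in S:\ G(u_i)>y_r}G(u_i)^2+9\xi n .
\end{equation}

In block $0$ this yields $C_g\le\Gamma C_{g-1}+9\xi n$, with $C_0=\Gamma n$. Hence $C_{m_0}\le y_0^{12/5}n+25\xi n$.

In a block $r\ge1$, every buyer of $S$ has $G(u_i)\le y_{r-1}$. By \eqref{eq:rec}, the first round ends with $C_g\le y_{r-1}^2n+9\xi n$. The second ends with
\[
C_{g+1}\le y_{r-1}C_g+9\xi n\le y_{r-1}^3n+18\xi n=y_r^{12/5}n+18\xi n .
\]
In both cases the lemma follows from $25\xi\le25y_r^3\le y_r^{12/5}$.
\end{proof}

\begin{lemma}\label{lem:AAfill}
The prediction exhausts the budget of every retired buyer.
\end{lemma}
\begin{proof}
Consider the first round $g$ of a block $r\ge1$, and write $y=y_{r-1}$. By Lemma~\ref{lem:AAdecay}, at most $\sum_{h\ge0}2y_h^{7/5}n\le n/4$ buyers are ever retired.

All earlier items have $\beta_j>y$. Suppose that a buyer of $S$ starts the round with $G(u_i)<y/2$. It has then received portions of size at least $y/4$ at levels where $G\le3y/4$, at a loss rate of at least $y/4$. By Lemma~\ref{lem:AAloss}, there are at most $16\Lambda/y^2\le80\xi^2n/y^2\le n/4$ such buyers. So at least $n/2$ buyers of $S$ start the round with $G(u_i)\ge y/2$.

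If such a buyer ends the round with $G(u_i)\le y/4$, it has added at least $y^2/16$ to $\Phi$ during the round. Otherwise, as $y_r\le y/4$, it is the witness of an item of weight at least $y/4$. One of the two cases applies to at least $n/4$ buyers, so the round has weight at least $y^2n/64$. Summing over its items,
\[
\sum_j(\beta_j-\tau_g)\ \ge\ \frac{y^2n}{64}-\xi n\ \ge\ 2y^{12/5}n\ \ge\ \sum_{i\in X}G_i^* .
\]
A portion $x$ of item $j$ uses $x(\beta_j-\tau_g)/G_i^*$ of the budget of $i\in X$. Hence the items of the round suffice to exhaust all of $X$.
\end{proof}

\begin{theorem}\label{thm:AA}
For Online Ad-Auctions, $\gAA(\eps)=\exp(-\Theta(L/\ln L))$ as $\eps\to0$, where $L=\ln(1/\eps)$. The impossibility holds even with arbitrarily small bids.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:AAalg}, take the least $m$ with $5m3^m\ln10\ge L$. Then $3^m=\Theta(L/\ln L)$. Together with Lemma~\ref{lem:robust}, this gives $\ln(1/\gAA(\eps))\le60\cdot3^m\ln10=O(L/\ln L)$.

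For the converse, run the adversary. Let $u_i$ be the levels after round $m$, and let $j$ range over the items of the $m$ rounds. By Lemma~\ref{lem:AAfill}, we have $P=n+P_{\rm out}$, where $P_{\rm out}$ is the predicted revenue from outside buyers. By the choice of the bids,
\[
\Gamma P_{\rm out}\ \ge\ \sum_j\beta_j-m\xi n-\sum_{i\text{ retired}}G_i^* .
\]
All sales to outside buyers, and to buyers who are already retired, are misplaced. By Lemma~\ref{lem:AAloss}, they raise the levels of these buyers by at most $5m\xi n$ in total. Since $u=\Gamma+U(u)-G(u)$ and $\Phi\le\sum_j\beta_j$, we obtain
\[
\sum_{i\text{ main}}u_i\ \le\ \Gamma n+\sum_j\beta_j-\sum_{i\text{ retired}}G_i^*+5m\xi n\ \le\ \Gamma P+6m\xi n .
\]
The outside buyers pay at most $5m\xi n$. The private items add at most $1-u_i\le eG(u_i)$ for each main buyer who is not retired. By Lemma~\ref{lem:AAdecay}, this is $O(y_kn)$ in total. As $m\xi=O(y_k)$ and $P\ge n$, the algorithm earns at most $(\Gamma+O(y_k))P$.

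The construction needs $L\ge\ln((D+1)/\tau_0)$, and the right side is $\Theta(k(5/4)^k)$. The largest admissible $k$ therefore has $\ln(1/y_k)=\Theta((5/4)^k)=\Theta(L/\ln L)$. Finally, cutting every item into many equal pieces makes the bids arbitrarily small.
\end{proof}

\section{Conclusion}

We determined, up to constant factors in the exponent, how much robustness it costs to exceed consistency $1-1/e$ in Online Bounded Allocation and in Online Ad-Auctions. The cost is always positive, it is smaller than every power of the gain, and it differs between the two problems. One rule for updating the confidence attains both bounds.

Our results are asymptotic and concern the robust end of the tradeoff. The constants are large, and we do not claim to improve on \cite{CJS,LMP} at moderate values of $\eps$. It would be interesting to combine the global credit with their allocation rules, and to find the leading constants in the two exponents.

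\end{document}
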